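# Tight Regret for Personalized Multi-Objective Bandits with Permuted Conversational Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational queries help to personalize multi-objective bandits because they rank the objectives that a user cares about. Cao, Shi and Shroff (2026) model a misread query as a Plackett–Luce ranking drawn from an adversarial permutation of the user's preference vector. We determine the minimax regret of this model for complete rankings, up to logarithmic factors. With $N$ users, $K$ arms, $D$ objectives, $T$ rounds and corruption rate $\epsilon$ bounded away from $1$, it is

$$
D\sqrt{KNT}+ND\min\Big\{\sqrt{\min(K,D)\,T},\ \sqrt T+\epsilon^{2/3}T^{5/6}D^{-1/3}\Big\}.
$$

If corrupted rankings may be arbitrary, the last term becomes $\epsilon T/\sqrt D$, so the two adversaries differ polynomially. The exponent $5/6$ has a geometric source. Given enough permuted queries, a preference can be located within distance about $\epsilon k^{-1/4}$ of a subspace of dimension $O(k)$, and no closer. The lower bound makes exponentially many preferences produce almost the same query distribution, and it extends to top-$m$ lists.

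## 1 Introduction

In a preference-aware multi-objective multi-armed bandit (MO-MAB), an arm returns a vector of rewards, and each user weighs its entries by an unknown preference vector. Cao, Shi and Shroff (2026) add *proactive queries*: before each decision, the user ranks the objectives according to a Plackett–Luce (PL) model. Since a language interface can misread a request, they also let an adversary permute the preference vector behind an $\epsilon$ fraction of the queries.

For complete rankings, their Theorem 4 gives per-user regret $\tilde O(D\sqrt{KT}+\sqrt{\epsilon D^3KT})$. Their Theorem 3 bounds the estimation error from $L$ queries below by $\Omega(1/((1-2\epsilon)\sqrt{DL}))$, until a breakdown near $\epsilon=1/2$. These results leave open how much regret the corruption forces, and when it makes queries useless.

The answer depends on more than the estimation error. Utility feedback can cheaply correct an error that lies in a few known directions. What matters is the number of directions in which the adversary can hide an error at once.

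We make four contributions.

- **Lower bound.** We construct $2^k$ preferences whose corrupted queries are indistinguishable. For complete rankings, they include $k$ orthogonal perturbations of length $\tilde\Omega(\epsilon k^{-1/4})$. This gives a regret lower bound for every list length.
- **Estimation.** The same construction shows that the estimation error is $\tilde\Omega(\epsilon)$, even with polynomially many queries and far below $\epsilon=1/2$.
- **Matching algorithm.** For complete rankings, we attain the distance $\epsilon k^{-1/4}$ and the regret lower bound, up to logarithms. The rate has no transition at $\epsilon=1/2$.
- **Separation.** We also determine the minimax regret under arbitrary corruption, which can be larger by a factor $\tilde\Omega(D^{1/6})$.

## 2 Related Work

Preference-aware MO-MAB was introduced by Cao et al. (2025). The query and corruption models are those of Cao et al. (2026), whose bounds are the only ones we know for this problem. Work on corruption-robust linear bandits, such as Liu et al. (2024), corrupts the rewards. Here the rewards are reliable and the side information is corrupted.

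Datar et al. (2022) study ranking with Byzantine voters. Permutation corruption is closer to *mean-shift contamination*, where outliers are shifted copies of the clean distribution (Kotekal and Gao, 2025; Diakonikolas et al., 2026). Lower bounds there match Fourier transforms to confuse two parameters. Our regret bound needs one law common to many parameters, and each parameter may use only its own permutations.

Our estimator follows the dimension-halving scheme of Diakonikolas et al. (2025) for Gaussian mean-shift contamination. Their reweighted second-moment matrix has trace $\tilde O(\sqrt d)$ in dimension $d$, so the exponent $1/4$ is implicit in their upper bound. We carry the scheme over to rankings, whose coordinates are dependent and have parameter-dependent variances, and show that the exponent is optimal in our model. We also use resilience (Steinhardt et al., 2018), layered UCB (Auer, 2002; Chu et al., 2011), and a ridge penalty that is stronger outside a subspace (Jun et al., 2019).

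## 3 Problem Formulation

### 3.1 Preference-Aware MO-MAB

In each round $t\in[T]$, the users $n\in[N]$ are served in turn. The learner picks $a_{n,t}$ from a set $\mathcal A_t^n\subseteq[K]$. These sets are fixed in advance.

**Rewards and preferences.** A pull of arm $a$ gives a fresh reward $r\in[0,1]^D$ with unknown mean $\mu_a$. User $n$ draws an i.i.d. preference $c_{n,t}\in[0,B]^D$ with unknown mean $\bar c_n$, independently of everything else. The learner sees $r$ and the utility $g=\langle c_{n,t},r\rangle$.

**Regret.**

$$
R(T)=\sum_{t,n}\ \max_{a\in\mathcal A_t^n}\langle\bar c_n,\mu_a-\mu_{a_{n,t}}\rangle .
$$

### 3.2 Corrupted Queries

A ranking from $\mathrm{PL}(c)$ sorts independent exponential clocks with rates $e^{c_i}$ in increasing order. Equivalently, it sorts the scores $c_i+\text{Gumbel}$ in decreasing order. Before each decision, the learner sees the first $m$ entries of a ranking.

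Each query is independently corrupted with probability $\epsilon$. A clean ranking has law $\mathrm{PL}(\bar c_n)$. We consider two adversaries, both of which may use the past.

- **Permutation corruption.** The adversary chooses a permutation $\pi$, and the ranking is drawn from $\mathrm{PL}(\pi\bar c_n)$.
- **Arbitrary corruption.** The adversary supplies any ranking.

Let $\mathfrak R_{\rm perm}$ and $\mathfrak R_{\rm arb}$ be the corresponding minimax values of $\mathbb ER(T)$. The learner knows $B$, $T$ and $\epsilon$.

**Conventions.** We assume $D\ge2$, $2\le K\le NT$ and $\epsilon\le\epsilon_0<1$. Constants $C$ depend only on $B$ and $\epsilon_0$. Put $\ell=\lceil C_0\log(2NKDT)\rceil$ for a large constant $C_0$. The symbols $\lesssim$, $\tilde O$ and $\tilde\Theta$ hide factors $C\ell^C$.

"With high probability" (w.h.p.) means with failure probability $(2NKDT)^{-A}$, where $A$ can be made any constant by increasing $C_0$. Such failures have a negligible effect on the expectations below, since all the variables concerned are polynomially bounded.

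Estimation results concern one user and $L\le T$ queries. Unmarked vector norms are Euclidean. We write

$$
\nu=\sqrt{D/L},\qquad \eta=\epsilon+\nu,\qquad z=\epsilon^2T/D .
$$

## 4 Warm up: Arbitrary Corruption

Standard robust estimation gives a short list of *pilot* estimates.

**Lemma 1.** *Let $m=D$. From $L$ arbitrarily corrupted queries one can compute $O(1)$ vectors in $[0,B]^D$ such that, w.h.p., one of them satisfies $\min_s\|\bar c-\tilde c-s\mathbf 1\|\lesssim\eta$.*

Against an unrestricted adversary, this list already leads to the optimal regret.

**Theorem 1 (Arbitrary Corruption).** *For $m=D$,*

$$
\mathfrak R_{\rm arb}=\tilde\Theta\Big(D\sqrt{KNT}+ND\sqrt{T\min\{K,D,1+z\}}\Big).
$$

The proofs are in Appendices B and G.

> **Insight 1: Errors in every direction.** An unrestricted adversary can make all preferences in a ball of radius $\tilde\Omega(\epsilon)$ look alike.

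## 5 Lower Bounds under Permuted Queries

### 5.1 The Hard Preferences

Let $q=2\ell+1$, fix an integer $1\le k\le D/q$, and put $h=\lfloor D/(kq)\rfloor$. Index $D'=khq\ge D/2$ of the objectives by $(g,j,i)\in[k]\times\mathbb Z_q\times[h]$. For $u\in\{\pm1\}^k$ and an angle $\theta$, define

$$
c^{u,\theta}_{g,j,i}=\frac B2+\rho\cos\Big(\frac{2\pi j}{q}-u_g\theta\Big),
\qquad
\rho=\min\Big\{\frac B4,\frac14,\sqrt{\frac{k}{m\ell}}\Big\}.
\tag{1}
$$

The remaining entries equal $B/2$. Each group $g$ carries a cosine wave, and turning that wave by a multiple of $2\pi/q$ only permutes the objectives.

**Lemma 2 (A Common Query Law).** *There are a law $M_*$ on top-$m$ lists and an angle $\theta_*\in[0,1]$ with*

$$
\rho\,\theta_*\gtrsim\frac{\epsilon\min(k,m)^{1/4}}{\sqrt{km}}
$$

*such that the following holds. For every $u$ and every $\theta\in[0,\theta_*]$, some distribution on permutations makes the corrupted query law of $c^{u,\theta}$ lie within total variation $1/(100T)$ of $M_*$.*

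The proof is in Appendix C. The adversary turns each group at random with a small probability $p$. A slight reweighting of these turns cancels the offset $\theta$, whatever $u$ is. Extrapolating from several values of $p$ to $p=0$ then cancels the offset in the clean queries too.

### 5.2 Consequences for Estimation and Regret

**Theorem 2 (Subspace Lower Bound).** *Let $m=D$, $k\ge1$ and $D\ge16(k+1)q$. For any rule that maps $L\le T$ queries to a subspace $W$ of dimension at most $k$, there are a preference and a permutation adversary for which $\operatorname{dist}(\bar c,W)\gtrsim\epsilon k^{-1/4}$ with probability at least $1/2$.*

Taking $W=\operatorname{span}(\hat c,\mathbf 1)$ shows that every estimator $\hat c$ of the centered preference has error $\tilde\Omega(\epsilon)$ whenever $D\ge48q$. This bound decays only polylogarithmically in the sample size.

**Theorem 3 (Regret Lower Bound).** *For every $m\le D$,*

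$$
\mathfrak R_{\rm perm}\gtrsim D\sqrt{KNT}+ND\sqrt{T\min\{K,D,1+k_*\}},
\qquad
k_*=\min\Big\{\Big(\frac{\epsilon^2T}{m}\Big)^{2/3},\frac{\epsilon\sqrt T}{m^{1/4}}\Big\}.
$$

Both theorems use adversaries that draw i.i.d. permutations. They are proved in Appendix D.

> **Insight 2: Size trades against dimension.** Permutations can hide an error of size about $\epsilon k^{-1/4}$ in $k$ directions at once.

## 6 Learning with Permuted Queries and Bandit Feedback

From now on $m=D$. The learner uses queries to find a subspace close to each preference, and uses utilities to learn the preference inside it.

### 6.1 Subspace Estimator

Let

$$
y_i(c)=\frac1{D-1}\sum_{j\ne i}\frac{e^{c_i}}{e^{c_i}+e^{c_j}}
$$

be the expected fraction of the other objectives ranked below $i$. Given a pilot $\tilde c$, let $J$ be the Jacobian of $y$ at $\tilde c$. Let $x$ be the projection of $\bar c-\tilde c$ onto $\mathbf 1^\perp$, and put $\phi=Jx$.

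**Lemma 3 (Halving).** *Suppose $D\ge C$, $L\ge16D$ and $\|x\|\lesssim\eta$. Let $P$ be an orthogonal projector of rank $d\ge1$. From $L$ fresh queries under permutation corruption, one can compute a vector $\hat\phi$ and an orthogonal projector $P'\preceq P$ of rank $\lfloor d/2\rfloor$ such that, w.h.p.,*

$$
\|(P-P')(\hat\phi-\phi)\|^2\lesssim\eta^2/\sqrt d+\eta\nu .
$$

The estimator splits the objectives of each ranking into three random classes. One class is a reference for the other two. The second decides whether to keep the query, and the third supplies the measurement. Repeating the halving step gives the next result.

**Theorem 4 (Subspace Recovery).** *For $1\le k\le D$, one can compute from $L$ queries under permutation corruption a subspace $W$ of dimension $O(k)$ such that, w.h.p.,*

$$
\operatorname{dist}(\bar c,W)^2\lesssim\frac{\epsilon^2}{\sqrt k}+\epsilon\sqrt{\frac DL}+\frac DL .
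$$

This matches Theorem 2 once $L\ge kD/\epsilon^2$. Both proofs are in Appendix E.

### 6.2 Subspace-Anchored UCB Policy

**Lemma 4.** *Suppose the learner is given subspaces $W_n$ of dimension at most $k$, where $k\ge1$, and a number $\zeta$ with $\operatorname{dist}(\bar c_n,W_n)\le\zeta$ for all $n$. Over $\tau\le T$ rounds, some policy that uses no queries has expected regret*

$$
\lesssim D\sqrt{KN\tau}+ND\sqrt{\tau\,(k+\tau\zeta^2/D)} .
$$

The policy and its analysis are in Appendix F.

> **Algorithm 1.** Set $k=\lfloor1+z^{2/3}\rfloor$ and play arbitrarily in round $1$. For $L=1,2,4,\dots$:
>
> 1. Apply Theorem 4 to each user's first $L$ queries.
> 2. Run the policy of Lemma 4 with the resulting subspaces in rounds $L+1,\dots,\min(2L,T)$.

### 6.3 Theoretical Guarantees

**Theorem 5 (Minimax Regret).** *For $m=D$,*

$$
\mathfrak R_{\rm perm}=\tilde\Theta\Big(D\sqrt{KNT}+ND\sqrt{T\min\{K,D,1+z^{2/3}\}}\Big).
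$$

*Algorithm 1 attains this rate when $1+z^{2/3}\le\min(K,D)$. Otherwise a policy that ignores the queries attains it.*

The proof is in Appendix G.

**Discussion.** Let $d_0=\min(K,D)$ and $N\ge K$, so that the shared cost of learning the arms does not dominate. Up to logarithms, the regret per user has three regimes.

| Horizon | Regret per user | Effect of corruption |
|---|---|---|
| $T\le D/\epsilon^2$ | $D\sqrt T$ | None |
| $D/\epsilon^2\le T\le Dd_0^{3/2}/\epsilon^2$ | $(\epsilon D)^{2/3}T^{5/6}$ | Queries lose part of their value |
| $T\ge Dd_0^{3/2}/\epsilon^2$ | $D\sqrt{d_0T}$ | Ignoring queries is optimal |

Under arbitrary corruption, the last regime starts already at $T=Dd_0/\epsilon^2$. For example, take $N=K=D$, $T=D^2$ and a constant $\epsilon$. The regret per user is $\tilde\Theta(D^2)$ with clean queries, $\tilde\Theta(D^{7/3})$ with permutations, and $\tilde\Theta(D^{5/2})$ with arbitrary corruption.

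## 7 Conclusion

For complete rankings, Theorem 5 determines how far the regret guarantee under corrupted proactive queries can be improved, up to logarithmic factors. Permutations are almost as harmful as arbitrary corruption for point estimation. They can be polynomially less harmful for decisions, because their largest errors are confined to a few directions that the learner can find.

## A Limitations and Future Work

The upper bounds require complete rankings, and we do not claim that Theorem 3 is tight for short lists. Logarithmic factors are not optimized, so our results do not address the $\sqrt{\log T}$ improvement studied by Cao et al. (2026). The pilot uses exhaustive search, and the algorithm uses $\epsilon$. The regret lower bounds use noise that is correlated across objectives, which the model of Cao et al. (2026) allows.

Notation introduced inside each appendix below is local to it.

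## B Proof of Lemma 1

If $L<C\ell$, any vector in $[0,B]^D$ works. Assume otherwise.

On any bounded box, the Jacobian of $y$ is a graph Laplacian with all weights $\Theta(1/D)$. Its eigenvalues on $\mathbf 1^\perp$ lie in $[1/C,C]$. It therefore suffices to obtain $\|y(\tilde c)-y(\bar c)\|\lesssim\eta$.

Let $Y_{t,i}$ be the fraction of the other objectives ranked below $i$ in query $t$. The pairs of objectives split into at most $D$ matchings, and the comparisons within one matching are independent. Hoeffding's lemma and the triangle inequality for the sub-Gaussian norm show that, for a clean ranking and a unit vector $v$, the variable $\langle v,Y_t-y(\bar c)\rangle$ is $C$-sub-Gaussian.

Replace each corrupted query by an unseen clean one to get i.i.d. vectors $Y_t^*$. Take a union bound over a net of the sphere and over subsets of $[L]$. W.h.p., the full centered sum has norm at most $C\sqrt{\ell LD}$, and every centered sum of $s$ terms has norm at most $C\sqrt\ell(\sqrt{LD}+s)$. Subtracting complements gives

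$$
\Big\|\sum_{t\in H}(Y_t^*-y(\bar c))\Big\|\le\psi(H):=C\sqrt\ell\,\big(\sqrt{LD}+L-|H|\big)
\quad\text{for all }H\subseteq[L].
$$

Call $(c,G)$, with $c\in[0,B]^D$, a *witness* if $|G|\ge(1-\epsilon)L-\sqrt{L\ell}$ and $\|\sum_{t\in H}(Y_t-y(c))\|\le\psi(H)$ for all $H\subseteq G$. W.h.p., $\bar c$ and the set of clean indices form a witness.

Put $\alpha=1-\epsilon_0$, so that every witness has $|G|\ge\alpha L/2$. Output the vectors of a maximal family of witnesses whose sets pairwise share fewer than $\alpha^2L/16$ indices. The family has fewer than $\lceil4/\alpha\rceil$ members, because that many sets would cover at least $2L-25L/32>L$ indices.

By maximality, some member $(\tilde c,G)$ meets the clean indices in a set $H$ with $|H|\ge\alpha^2L/16$. Also $L-|H|\le2\epsilon L+2\sqrt{L\ell}$. Hence $\|y(\tilde c)-y(\bar c)\|\le2\psi(H)/|H|\lesssim\eta$. ∎

## C Proof of Lemma 2

For $\epsilon=0$, take $\theta_*=0$. Assume $\epsilon>0$.

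**Step 1 (Censored clocks).** Use clocks with rates $e^{c_i-B/2}\in[e^{-1/4},e^{1/4}]$. Censor them at $t_*=8m\ell/D$ if this number is at most $1$, and set $t_*=\infty$ otherwise. In the first case, the expected number of clocks that ring by $t_*$ is at least $4m\ell$. By Chernoff's bound, the censored clocks determine the top-$m$ list except with probability $e^{-\ell}$. It therefore suffices to match the laws of the censored clocks. We omit the ungrouped objectives, whose law never changes.

Let $f_\omega$ be the density of the censored clocks of one group when $u_g\theta$ in (1) is replaced by $\omega$. Let $\bar f$ be its average over $\omega\in[0,2\pi]$.

For a complex rate $w$ with positive real part, the density of one censored clock has $L^1$ norm

$$
1+\big(|w|/\operatorname{Re}w-1\big)\big(1-e^{-t_*\operatorname{Re}w}\big).
$$

If $|\operatorname{Im}\omega|\le1$, then $|\log w|\le2\rho$, so this norm is at most $1+C\rho^2m\ell/D$. A group has at most $D/k$ clocks and $\rho^2m\ell\le k$. Thus $\|f_\omega\|_1\le C$ on this strip. Shifting the contour bounds the $L^1$ norm of the $s$-th Fourier coefficient by $Ce^{-|s|}$. Consequently, for real $\omega$,

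$$
f_\omega\text{ is within }Ce^{-\ell}\text{ in }L^1\text{ of its Fourier sum of degree }\ell. \tag{2}
$$

For real rates $w,w'$ in the above range, the $\chi^2$ divergence of the second censored clock from the first is

$$
\frac{(w'-w)^2}{w(2w'-w)}\big(1-e^{-(2w'-w)t_*}\big)\le C\rho^2m\ell/D .
$$

Tensorization and convexity give

$$
\chi^2(\bar f\,\|\,f_\omega)\le C\rho^2m\ell/k. \tag{3}
$$

**Step 2 (Extrapolation).** Fix $u$ and define

$$
M_\theta(p)=\bigotimes_{g=1}^k\big[(1-p)f_{u_g\theta}+p\bar f\big].
$$

The clean law is $M_\theta(0)$, and $M_0(p)$ does not depend on $u$. Put $p_0=\min(k,m\ell)^{-1/2}$. For complex $|p|\le p_0$, Cauchy–Schwarz and (3) give

$$
\|M_\theta(p)\|_1^2\le\prod_g\big(1+|p|^2\chi^2(\bar f\,\|\,f_{u_g\theta})\big)\le C .
$$

By Cauchy's estimate, the coefficient of $p^s$ has norm at most $Cp_0^{-s}$.

For $l\in[\ell]$, set

$$
p_l=\frac{p_0l^2}{3\ell^2},\qquad
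\alpha_l=2(-1)^{l-1}\binom{2\ell}{\ell+l}\Big/\binom{2\ell}{\ell}.
$$

Then $|\alpha_l|\le2$. The central difference of order $2\ell$ annihilates polynomials of lower degree. Hence $\sum_l\alpha_lF(p_l)=F(0)$ for every polynomial $F$ of degree less than $\ell$. Since $p_l\le p_0/3$,

$$
\Big\|\sum_l\alpha_lM_\theta(p_l)-M_\theta(0)\Big\|_1\le C\ell\,3^{-\ell}
\quad\text{for every real }\theta. \tag{4}
$$

**Step 3 (Two laws on rotations).** For $(j_1,\dots,j_k)\in\mathbb Z_q^k$, give group $g$ the angle $u_g(\theta+2\pi j_g/q)$. The resulting vector is a permutation of $c^{u,\theta}$. For a signed measure $Q$ on $\mathbb Z_q^k$, let $\Phi(Q)$ be the corresponding mixture of clock laws.

Let $\mathcal D(\omega)=q^{-1}\sum_{|s|\le\ell}e^{\mathrm is\omega}$, and define

$$
a_l(j)=(1-p_l)\mathbb 1\{j=0\}+\frac{p_l}q,\qquad
b_l(j)=(1-p_l)\,\mathcal D\Big(\theta+\frac{2\pi j}q\Big)+\frac{p_l}q .
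$$

Both sum to $1$. Since $\mathcal D(2\pi j/q)=\mathbb 1\{j=0\}$ and $|\mathcal D'|\le\ell$, we have $|b_l(j)-a_l(j)|\le\ell\theta$. Choose

$$
\theta_*=\frac{\epsilon}{q\ell^5}\sqrt{\frac{p_1}{k}} .
$$

This has the claimed size, because $\rho\gtrsim\sqrt{\min(k,m)/m}$ and $p_1\gtrsim\min(k,m)^{-1/2}$.

Put $\Delta_l=b_l/a_l-1$. Using $a_l\ge p_1/q$ and $kp_1\ge1/(3\ell^2)$, for $\theta\le\theta_*$ we get

$$
\mathbb E_{a_l}\Delta_l=0,\qquad
|\Delta_l|\le2\epsilon\ell^{-3},\qquad
k\,\mathbb E_{a_l}\Delta_l^2\le\epsilon^2\ell^{-8}. \tag{5}
$$

In particular, $b_l$ is a probability vector.

On the grid $\omega_j=\theta+2\pi j/q$, a trigonometric polynomial $F$ of degree at most $\ell$ satisfies $\sum_j\mathcal D(\omega_j)F(\omega_j)=F(0)$. Its grid average also equals its average over the circle. By (2), we therefore have

$$
\|\Phi(a_l^{\otimes k})-M_\theta(p_l)\|_1+\|\Phi(b_l^{\otimes k})-M_0(p_l)\|_1\le Cke^{-\ell}. \tag{6}
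$$

**Step 4 (The adversary).** Consider the signed measure

$$
Q=\sum_{l=1}^{\ell}\Big[\frac1\ell\,b_l^{\otimes k}+\frac{1-\epsilon}{\epsilon}\,\alpha_l\big(b_l^{\otimes k}-a_l^{\otimes k}\big)\Big],
$$

which has total mass $1$. By (4) and (6), the measure $(1-\epsilon)M_\theta(0)+\epsilon\Phi(Q)$ is within $Ck\ell e^{-\ell}$ of

$$
(1-\epsilon)M_0(0)+\frac\epsilon\ell\sum_lM_0(p_l).
$$

This probability law depends on neither $u$ nor $\theta$. Let $M_*$ be the law of the list it induces, with a fixed default list when fewer than $m$ clocks ring.

It remains to remove the negative part of $Q$. Let $\Lambda=b_l^{\otimes k}/a_l^{\otimes k}$. Under $a_l^{\otimes k}$, the variable $\log\Lambda$ is a sum of independent terms. By (5), each term is at most $4\epsilon\ell^{-3}$ in absolute value, the total variance is at most $4\epsilon^2\ell^{-8}$, and $|\mathbb E\log\Lambda|\le\epsilon^2\ell^{-8}$. For large $C_0$, Bernstein's inequality gives

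$$
\mathbb P\big(|\Lambda-1|>\epsilon/(4\ell)\big)\le e^{-2\ell}.
$$

Also $\mathbb E(\Lambda-1)^2\le1$ by (5).

The $l$-th bracket in $Q$ is at least $a_l^{\otimes k}\,(\Lambda/\ell-2|\Lambda-1|/\epsilon)$. This is nonnegative outside the displayed event. Cauchy–Schwarz now gives $\epsilon\|Q^-\|_1\le2\ell e^{-\ell}$.

The adversary draws its permutation from $Q^+/\|Q^+\|_1$. This changes $\epsilon Q$ by $2\epsilon\|Q^-\|_1$. The total error is at most $Ck\ell e^{-\ell}\le1/(100T)$. ∎

## D Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Apply Lemma 2 with $k'$ groups, where $k'$ is a power of two in $[8(k+1),16(k+1))$. Let $u^1,\dots,u^{k'}$ be the rows of a Hadamard matrix. Expanding the cosine in (1) gives $c^{u^a,\theta_*}=c_*+v_a$. Here $c_*$ is common to all $a$, and the $v_a$ are orthogonal with

$$
\|v_a\|=\rho\sin\theta_*\sqrt{D'/2}\gtrsim\epsilon k^{-1/4}.
$$

The space $W+\mathbb Rc_*$ has dimension at most $k+1$. It can therefore capture more than half the squared norm of at most $2(k+1)$ of the $v_a$. So $\operatorname{dist}(c_*+v_a,W)\ge\|v_a\|/\sqrt2$ for at least three quarters of the indices. Draw $a$ uniformly. The data are within total variation $1/100$ of $M_*^{\otimes L}$, which does not depend on $a$. The claim follows. ∎

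**Proof of Theorem 3.** Let $\xi$ have density $(4/B)\cos^2(2\pi\xi/B)$ on $[-B/4,B/4]$. The square root of this density is Lipschitz, so a shift by $\gamma$ has squared Hellinger distance at most $C\gamma^2$. Hence

$$
n\text{ samples of }\xi\text{ and }n\text{ samples of }\xi+\gamma\text{ are within total variation }C|\gamma|\sqrt n. \tag{7}
$$

In the instances below, all arms are always available, and unused arms have reward zero. In Steps 1 and 2, rewards are deterministic, $c_{n,t}=\bar c_n+\xi_{n,t}\mathbf 1$, and the $\bar c_n$ are drawn independently. Other users then carry no information about user $n$, so the per-user bounds add.

**Step 1 (Corruption term).** Let $k$ be the largest power of two that is at most $\min\{K,D/q,k_*\}$, and suppose $k\ge8$. With Hadamard rows $u^a$, set

$$
\mu_a(g,j,i)=\tfrac12\big(1+u^a_g\sin(2\pi j/q)\big),\qquad a\in[k],
$$

and set the remaining entries to zero. Let $\bar c_n=c^{u^{a^*},\theta}$ for a uniform $a^*$, and use the adversary of Lemma 2. By orthogonality, arm $a$ has utility

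$$
\frac{D'}2\Big(\frac B2+\xi+\gamma\,\mathbb 1\{a=a^*\}\Big),\qquad\gamma=\frac\rho2\sin\theta .
$$

The inequality $k\le k_*$ says that $\epsilon^2T\ge k^2m/\sqrt{\min(k,m)}$. Thus $\rho\theta_*\gtrsim\sqrt{k/T}$. Choose $\theta\le\theta_*$ so that $\gamma=\min\{\frac\rho2\sin\theta_*,\sqrt{k/T}/C\}$. By Lemma 5, each user has expected regret at least $\gamma D'T/8\gtrsim D\sqrt{kT}$.

If no such $k\ge8$ exists, then $\min\{K,D,1+k_*\}\lesssim1$, and Step 2 suffices.

**Step 2 (Shift term).** Take disjoint sets $I_1,I_2$ of $\lfloor D/2\rfloor$ objectives, and two arms $\mathbf 1_{I_1}$ and $\frac12\mathbf 1_{I_2}$. Let $\bar c_n$ equal $B/3+s$ on $I_1$ and $2B/3+s$ elsewhere, where $s=\pm1/(C\sqrt T)$ has a uniform sign. The adversary uses the identity permutation.

The sign of $s$ determines the better arm, and the gap is $|s|\lfloor D/2\rfloor/2$. Queries do not depend on $s$, and a utility reveals only $s+\xi$. By (7), each pull is wrong with probability at least $1/4$. The total regret is $\Omega(ND\sqrt T)$.

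**Step 3 (Arm term).** For $K<8$, Step 2 suffices. Otherwise give every user the constant preference $B\mathbf 1$. Let arm $a$ have reward $\big(\frac12+B^{-1}(\xi+\gamma\mathbb 1\{a=a^*\})\big)\mathbf 1$, with $\gamma=\sqrt{K/(NT)}/C$. Lemma 5 with $NT$ pulls gives regret $\Omega(D\sqrt{KNT})$.

The largest of these bounds gives the theorem. ∎

## E Proofs of Lemma 3 and Theorem 4

**Proof of Lemma 3.** By shift invariance, we may take the clean parameter to be $c=\tilde c+x$. Multiply all PL weights by a common factor so that they lie in $[1,b]$, where $b=e^{3B}$. Write $\tilde w$ for the weights of the pilot.

**Step 1 (Statistics for first and second powers).** For a weight vector $w$, let $\Psi_{i,s}(v;w)$ be the average of $v/(v+\sum_{j\in I}w_j)$ over all $s$-subsets $I\subseteq[D]\setminus\{i\}$. Put $s_0=\lceil16b^5\rceil$, assume $D\ge2s_0$, and define

$$
\kappa_i(v)=\beta_i\Psi_{i,s_0}(v;\tilde w)-\Psi_{i,1}(v;\tilde w),
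$$

where $\beta_i$ is chosen so that $\kappa_i'(\tilde w_i)=0$. On $[1,b]$,

$$
\Psi_{i,1}'\le\frac14,\qquad
\Psi_{i,s_0}'\ge\frac1{4b^2s_0},\qquad
-\Psi_{i,1}''\ge\frac1{4b^3},\qquad
|\Psi_{i,s_0}''|\le\frac2{s_0^2}.
$$

So $0<\beta_i\le b^2s_0$ and $\kappa_i''\ge1/(8b^3)$. Hence $\kappa_i(v)-\kappa_i(\tilde w_i)=\Theta((v-\tilde w_i)^2)$.

For each query, assign every objective independently and uniformly to one of three classes: $\mathsf F$ (filter), $\mathsf M$ (measurement) or $\mathsf R$ (reference). Let $n_i$ count the members of $\mathsf R$ ranked below $i$. Put $\psi_s(n)=3^s\binom ns/\binom{D-1}s$. For a ranking with weights $w$,

$$
\mathbb E[\psi_s(n_i)\mid i\notin\mathsf R]=\Psi_{i,s}(w_i;w).
$$

With a large constant $C_1$, define the polynomials

$$
h_i=\psi_1-y_i(\tilde c),\qquad
f_i=C_1\big[\beta_i\psi_{s_0}-\psi_1-\kappa_i(\tilde w_i)\big].
$$

On $[0,D]$ they are bounded by $C$ and are $(C/D)$-Lipschitz. Let $\bar h_i$ and $\bar f_i$ be the means of $h_i(n_i)$ and $f_i(n_i)$ given $i\notin\mathsf R$.

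Suppose the ranking comes from a permutation $c'$ of $c$. After entry $i$ is removed, the multisets of $c'$ and $c$ differ in at most one element. Replacing $w$ by $\tilde w$ in the second argument of $\Psi_{i,s}$ therefore costs $O((1+\|x\|_1)/D)=\tilde O(D^{-1/2})$. If $c'=c$, it costs only $O(\|x\|_1/D)=\tilde O(\eta/\sqrt D)$.

Up to these errors, $\bar h_i=O(|c_i'-\tilde c_i|)$ and $\bar f_i=C_1\Theta((c_i'-\tilde c_i)^2)$. For large $C_1$, every permutation thus satisfies

$$
\bar f_i\ge\bar h_i^2-\tilde O(D^{-1/2}), \tag{8}
$$

and the clean parameter satisfies

$$
x_i^2+\bar h_i^2-\tilde O(\eta/\sqrt D)\le\bar f_i\le Cx_i^2+\tilde O(\eta/\sqrt D). \tag{9}
$$

Let $X_i=\mathbb 1\{i\in\mathsf M\}h_i(n_i)$. Let $H$ be the matrix $XX^\top$ with its diagonal replaced by $\mathbb 1\{i\in\mathsf M\}f_i(n_i)$. Define $H^{\mathsf F}$ in the same way with $\mathsf F$ in place of $\mathsf M$. The two matrices have the same law.

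**Step 2 (The filter).** Fix a permutation of $c$ and put

$$
S=\|P\bar h\|^2+\sum_iP_{ii}|\bar f_i| .
$$

We claim that, w.h.p.,

$$
S/9-\tilde O(\sqrt d+\sqrt S)\le\langle P,H\rangle\le S+\tilde O(\sqrt d+\sqrt S). \tag{10}
$$

Let $U_i$ be the independent scores that generate the ranking. Put $n(v)=|\{j\in\mathsf R:U_j<v\}|$ and $\bar n(v)=\mathbb En(v)$, so that $n_i=n(U_i)$. By monotonicity and Hoeffding's inequality at the points where $\bar n$ is an integer, the event

$$
\mathcal E=\Big\{\sup_v|n(v)-\bar n(v)|\le C\sqrt{D\ell}\Big\}
$$

holds w.h.p. On $\mathcal E$, replacing $n_i$ by $\bar n(U_i)$ changes $h_i$ and $f_i$ by $\tilde O(D^{-1/2})$. After this replacement the coordinates are independent. Thus

$$
X=\bar h/3+Z+e,
$$

where $Z$ has independent, centered, bounded coordinates and $\|e\|\lesssim1$ on $\mathcal E$.

Let $P^\circ$ be $P$ with its diagonal set to zero. Then $\|P^\circ\|_{\rm op}\le1$, $\|P^\circ\|_F\le\sqrt d$ and $\|P^\circ\bar h\|\le\sqrt S+C\sqrt d$. Lemma 6 and Hoeffding's inequality give, w.h.p.,

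$$
|Z^\top P^\circ Z|+\|P^\circ Z\|\lesssim\sqrt d,\qquad
|Z^\top P^\circ\bar h|\lesssim\sqrt S+\sqrt d .
$$

The terms that contain $e$ are bounded by Cauchy–Schwarz. Hence $X^\top P^\circ X=\bar h^\top P^\circ\bar h/9+\tilde O(\sqrt d+\sqrt S)$.

By Hoeffding's inequality and $d/\sqrt D\le\sqrt d$, the diagonal of $H$ contributes $\sum_iP_{ii}\bar f_i/3+\tilde O(\sqrt d)$. Altogether,

$$
\langle P,H\rangle=\tfrac19\|P\bar h\|^2+\sum_iP_{ii}\big(\tfrac13\bar f_i-\tfrac19\bar h_i^2\big)+\tilde O(\sqrt d+\sqrt S).
$$

With (8), this proves (10).

For the clean parameter, $\bar h=y(c)-y(\tilde c)$, so (9) gives $S\lesssim\eta\sqrt d\lesssim\sqrt d$. Define

$$
\chi=\mathbb 1\{\langle P,H^{\mathsf F}\rangle\le\tau\sqrt d\},
$$

with $\tau=\tilde O(1)$ large enough that a clean query has $\chi=1$ w.h.p. By (10), there is $\tau'=\tilde O(1)$ such that any permutation with $S>\tau'\sqrt d$ has $\chi=0$ w.h.p.

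**Step 3 (Corrupted queries).** Every permutation satisfies

$$
\langle P,\mathbb E[\chi H]\rangle\lesssim\sqrt d,\qquad
\mathbb E[\chi H]\succeq\mathbb E[\chi X]\,\mathbb E[\chi X]^\top-\tilde O(D^{-1/2})I. \tag{11}
$$

The first bound follows from (10) if $S\le\tau'\sqrt d$. Otherwise it holds because $\chi=0$ w.h.p.

For the second, condition on all class labels and on the scores in $\mathsf F\cup\mathsf R$. This fixes $\chi$, the function $n(\cdot)$ and the event $\mathcal E$, and it leaves the coordinates of $X$ independent. Let $\bar X$ be the conditional mean of $X$. Off the diagonal, the conditional mean of $H$ equals $\bar X\bar X^\top$.

On $\mathcal E$, for $i\in\mathsf M$, the conditional means of $X_i$ and $H_{ii}$ are within $\tilde O(D^{-1/2})$ of $\bar h_i$ and $\bar f_i$. For $i\notin\mathsf M$ both are zero. By (8), the conditional mean of $H$ is therefore at least $\bar X\bar X^\top-\tilde O(D^{-1/2})I$. Multiplying by $\chi$ and applying Jensen's inequality gives (11).

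**Step 4 (Clean queries).** Let $H_0$ be the mean of $H$ under $\mathrm{PL}(\tilde c)$, which the learner can compute. Write $\sigma_{ii'}=\mathbb P(U_i>U_{i'})$. Comparisons of disjoint pairs are independent, so under $\mathrm{PL}(c)$, for $i\ne i'$,

$$
9\,\mathbb EH_{ii'}=\Big(\bar h_i-\frac{\sigma_{ii'}}{D-1}\Big)\Big(\bar h_{i'}-\frac{\sigma_{i'i}}{D-1}\Big)+\frac9{(D-1)^2}\sum_{j\ne i,i'}\Gamma(c_i,c_{i'},c_j).
$$

Here $\Gamma$ is the covariance of $\mathbb 1\{j\in\mathsf R,\,U_j<U_i\}$ and $\mathbb 1\{j\in\mathsf R,\,U_j<U_{i'}\}$. It is a smooth function of its three arguments.

The same formula holds at $\tilde c$, where $\bar h=\bar f=0$. In particular, $\|H_0\|_{\rm op}\le C$. Subtracting the two formulas gives

$$
\mathbb EH-H_0=\tfrac19\bar h\bar h^\top+\operatorname{diag}\big(\tfrac13\bar f_i-\tfrac19\bar h_i^2\big)+E,
\qquad
|E_{ii'}|\le\frac CD\Big(|x_i|+|x_{i'}|+\frac{\|x\|_1}D\Big).
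$$

Thus $\|E\|_F\le C\|x\|/\sqrt D$. Since $\chi=1$ w.h.p., (9) yields

$$
\langle P,\mathbb E[\chi H]-H_0\rangle\lesssim\eta\sqrt d,\qquad
\mathbb E[\chi H]-H_0\succeq\tfrac13\operatorname{diag}(x_i^2)-\tilde O(\eta/\sqrt D)I. \tag{12}
$$

**Step 5 (Bias is controlled by the second moment).** Let $\mathbb E_t$ condition on the past and on the permutation that the adversary would use for query $t$. Let $\delta_t$ be the mean of $\chi X$ under that permutation. Define

$$
\hat\phi=\frac3{(1-\epsilon)L}\sum_t\chi_tX_t,\qquad
\hat A=\frac1L\sum_t\chi_tH_t-(1-\epsilon)H_0 .
$$

Let $A$ be $\hat A$ with each $\chi_tH_t$ replaced by $\mathbb E_t[\chi_tH_t]$. For a unit vector $v$, put

$$
Q(v)=\sum_iv_i^2x_i^2+\frac\epsilon L\sum_t\langle v,\delta_t\rangle^2 .
$$

Take $\lambda=\ell^{C}(\eta/\sqrt D+\nu)$ with $C$ large. By (11) and (12),

$$
v^\top(A+\lambda I)v\ge Q(v)/C+\lambda/2,\qquad
\langle P,A+\lambda I\rangle\lesssim\eta\sqrt d+\nu d. \tag{13}
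$$

From here on, $\bar h$ denotes its clean value. Azuma's inequality in each coordinate shows that, w.h.p.,

$$
\hat\phi-\phi=(\bar h-Jx)+\frac{3\epsilon}{(1-\epsilon)L}\sum_t\delta_t+e',\qquad\|e'\|\lesssim\nu .
$$

Taylor's theorem gives $|\bar h_i-(Jx)_i|\le C(x_i^2+\|x\|^2/D)$. Applying Cauchy–Schwarz to the first two terms and then using (13), we obtain for every unit $v$

$$
\langle v,\hat\phi-\phi\rangle^2
\lesssim(\|x\|^2+\epsilon)\,Q(v)+\frac{\|x\|^4}D+\nu^2
\lesssim\eta\;v^\top(A+\lambda I)v. \tag{14}
$$

**Step 6 (Halving the dimension).** The matrices $\chi_tH_t+CI$ are positive semidefinite with norm at most $CD$. Lemma 7 gives, w.h.p.,

$$
\pm(\hat A-A)\preceq\nu A+\tilde O(\nu)I\preceq\tfrac12(A+\lambda I).
$$

The last step uses $\nu\le1/4$ and (13). Hence $\hat A+\lambda I$ lies between $\frac12$ and $\frac32$ times $A+\lambda I$.

Compress $\hat A$ to the range of $P$, and let $P'$ project onto its top $\lfloor d/2\rfloor$ eigenvectors. Every unit $v$ in the range of $P-P'$ satisfies

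$$
v^\top(\hat A+\lambda I)v\le\frac2d\langle P,\hat A+\lambda I\rangle\lesssim\frac\eta{\sqrt d}+\nu .
$$

Together with (14), this proves the lemma. ∎

**Proof of Theorem 4.** Split the queries into $\lceil\log_2D\rceil+1$ consecutive batches of equal size, discarding any remainder. If a batch has fewer than $16D$ queries, or if $D<C$, apply Lemma 1 to all the data. In both cases, the span of $\mathbf 1$ and the pilots meets the claimed bound.

Otherwise compute the pilots from the first batch. For each pilot, start from $P_0=I$ and apply Lemma 3 to successive batches. This gives estimates $\hat\phi_j$ and projectors $P_{j+1}\preceq P_j$. Stop at the first projector $P_*$ of rank at most $k$, and put $\phi^\dagger=\sum_j(P_j-P_{j+1})\hat\phi_j$.

The ranges of the projectors $P_j-P_{j+1}$ are orthogonal. For the accurate pilot, therefore,

$$
\|\phi-\phi^\dagger-P_*\phi\|^2\lesssim\eta^2/\sqrt k+\eta\nu\lesssim\epsilon^2/\sqrt k+\epsilon\nu+\nu^2 .
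$$

We have $x=J^+\phi$, where the pseudoinverse satisfies $\|J^+\|_{\rm op}\le C$. So $\bar c$ is within the claimed distance of

$$
\operatorname{span}(\mathbf 1,\tilde c,J^+\phi^\dagger)+J^+\operatorname{range}(P_*).
$$

Let $W$ be the sum of these spaces over the $O(1)$ pilots. ∎

## F Proof of Lemma 4

**The policy.** Let $V_{n,0}=DI+(D^2/\zeta^2)\Pi_{W_n^\perp}$, where $\Pi$ denotes orthogonal projection. We may assume $\zeta>0$, since raising $\zeta$ to $\sqrt{D/\tau}$ changes the bound only by a constant factor. Then $\|\bar c_n\|_{V_{n,0}}\le CD$.

The policy keeps separate data at levels $s=1,\dots,\lceil\log_2(2T)\rceil$. At each level it maintains the following.

- For each arm, a count $N_a$ and an empirical mean $\hat\mu_a$, pooled over users. Initially $\hat\mu_a=0$.
- For each user, $V_n=V_{n,0}+\sum rr^\top$ and $\hat c_n=V_n^{-1}\sum gr$.

The *width* of arm $a$ for user $n$ is $\omega_a=\max(1,N_a)^{-1/2}+\|\hat\mu_a\|_{V_n^{-1}}$. Put $\beta=CD\sqrt\ell$.

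To serve a user, start with all available arms and go through the levels in order. If some remaining arm has $\omega_a>2^{-s}$, pull the first such arm, store the observation at level $s$ only, and stop. Otherwise discard the arms whose estimate $\langle\hat c_n,\hat\mu_a\rangle$ is more than $2\beta2^{-s}$ below the largest, and continue. After the last level, pull any remaining arm and store nothing.

**Confidence bounds.** Give each level its own independent arrays of preference draws and reward draws. This does not change the law of the process, because the level is chosen before the pull. By induction on time, the rounds, arms and rewards stored at level $s$ depend only on the arrays of lower levels and on the reward array of level $s$. They are therefore independent of the preference draws of level $s$.

Conditional on this design, Hoeffding's inequality and the bound on $\|\bar c_n\|_{V_{n,0}}$ give

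$$
|\langle\hat c_n-\bar c_n,\hat\mu_a\rangle|\le CD\sqrt\ell\,\|\hat\mu_a\|_{V_n^{-1}} .
$$

Also $\|\hat\mu_a-\mu_a\|_\infty\le\sqrt{\ell/\max(1,N_a)}$. W.h.p., both bounds hold for all rounds, users, arms and levels, so every utility estimate has error at most $\beta\omega_a$.

**Regret.** On this event the best available arm is never discarded. A stored pull has regret at most $8\beta\omega_a$, and an unstored pull has regret at most $4\beta/T$. It remains to sum the widths at one level.

The terms $\max(1,N_a)^{-1/2}$ sum to at most $3\sqrt{KN\tau}$. Since $V_n\succeq DI$, Jensen's inequality gives

$$
\|\hat\mu_a\|_{V_n^{-1}}\le\|\hat\mu_a-\mu_a\|_\infty+\mathbb E\big[\|r\|_{V_n^{-1}}\mid\text{past}\big].
$$

The first term sums to $\tilde O(\sqrt{KN\tau})$. For the second, note that $\|r\|_{V_n^{-1}}\le1$. The determinant argument of Abbasi-Yadkori et al. (2011) gives, for each user,

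$$
\sum\|r\|^2_{V_n^{-1}}\le2\log\frac{\det V_{n,\rm end}}{\det V_{n,0}}\le2k\log(1+\tau)+\frac{2\tau\zeta^2}D .
$$

For the last step, apply Fischer's determinant inequality to the blocks $W_n$ and $W_n^\perp$. On the second block, use $\log\det(I+M)\le\operatorname{tr}M$ and $\|r\|^2\le D$. Cauchy–Schwarz and a sum over users and levels complete the proof. ∎

## G Proofs of Theorems 1 and 5

**Policies that ignore queries.** Lemma 4 with $W_n=\mathbb R^D$ gives regret $\lesssim D\sqrt{KNT}+ND\sqrt{DT}$. Alternatively, run UCB on each user's scalar utilities, with bonus $BD\sqrt{\ell/\max(1,j)}$ after $j$ pulls of an arm. W.h.p. its regret is at most twice the sum of the bonuses, which is $\lesssim ND\sqrt{KT}$. These two policies cover the terms $D$ and $K$ in both theorems.

**Proof of Theorem 5.** In each phase of Algorithm 1, we have $\tau\le L\le T$ and $k\ge z^{2/3}$. Theorem 4 gives

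$$
k+\frac{\tau\zeta^2}D\lesssim k+\frac z{\sqrt k}+\sqrt z+1\lesssim1+z^{2/3}.
$$

Summing Lemma 4 over the phases proves the upper bound.

For the lower bound, note that $k_*=\min\{z^{2/3},z^{1/2}D^{1/4}\}$ when $m=D$. Hence $\min(D,k_*)=\min(D,z^{2/3})$, and Theorem 3 applies. ∎

**Proof of Theorem 1.** For the upper bound, use the same phases, and let $W_n$ be the span of $\mathbf 1$ and the pilots of Lemma 1. Its dimension is $O(1)$, and $\tau\zeta^2/D\lesssim1+z$.

For the lower bound, use (1) with $\rho=\min(B,1)/4$ and $\theta\le\theta_*:=\epsilon/(\ell^2\sqrt D)$. Let $P_u$ and $P_0$ be the laws of the uncensored clocks under $c^{u,\theta}$ and $c^{u,0}$. The second law does not depend on $u$.

The difference $\delta=c^{u,\theta}-c^{u,0}$ has norm at most $\epsilon/\ell^2$. Under $P_u$,

$$
\log\frac{dP_u}{dP_0}=\sum_i\big[\delta_i-(1-e^{-\delta_i})E_i\big],
$$

where the $E_i$ are independent standard exponentials. By Bernstein's inequality, this sum is at most $C\ell\|\delta\|\le\epsilon$, except with probability $e^{-\ell}$. So the negative part of $P_0-(1-\epsilon)P_u$ has mass at most $e^{-\ell}$.

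The adversary draws clocks from the normalized positive part and reports their ranking. The query law is then within total variation $2e^{-\ell}$ of $\mathrm{PL}(c^{u,0})$. This replaces Lemma 2, now with $\rho\theta_*\gtrsim\epsilon/\sqrt D$. That quantity is at least $\sqrt{k/T}$ whenever $k\le z$, so the proof of Theorem 3 applies with $z$ in place of $k_*$. ∎

## H Auxiliary Lemmas

The first lemma is a version of the standard hidden-arm argument (Auer et al., 2002).

**Lemma 5.** *Let $k\ge8$, and let $a^*$ be uniform on $[k]$. A pull of arm $a$ shows a fresh copy of $\xi+\gamma\mathbb 1\{a=a^*\}$, with $\xi$ as in Appendix D. The learner also sees side data that are independent of the noise. Suppose that, for every $a^*$, their law is within total variation $1/8$ of one fixed law. If $0\le\gamma\le\sqrt{k/n}/C$, then among $n$ pulls the expected number that miss $a^*$ is at least $n/4$.*

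*Proof.* Consider the reference process with $\gamma=0$ and the fixed law for the side data. At most $k/4$ arms are pulled more than $4n/k$ times. So the events $\mathcal E_a=\{\text{arm }a\text{ is pulled at most }4n/k\text{ times}\}$ have average probability at least $3/4$.

The event $\mathcal E_a$ depends on arm $a$ only through its first $\lfloor4n/k\rfloor$ observations. By (7), its probability changes by at most $1/8+1/8$ when we pass to the process with $a^*=a$. Hence, with probability at least $1/2$, at least $n/2$ pulls miss $a^*$. ∎

**Lemma 6 (Hanson–Wright; Rudelson and Vershynin, 2013).** *Let $Z$ have independent, centered coordinates bounded by a constant. For every matrix $A$, with probability at least $1-2e^{-\ell}$,*

$$
|Z^\top AZ-\mathbb EZ^\top AZ|\le C\ell\|A\|_F .
$$

**Lemma 7.** *Let $G_1,\dots,G_L$ be adapted $D\times D$ matrices with $0\preceq G_t\preceq RI$. Let $\mathbb E_t$ denote expectation given the past, and let $\nu\in(0,1]$. With probability at least $1-2De^{-\ell}$,*

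$$
\pm\sum_t(G_t-\mathbb E_tG_t)\preceq\nu\sum_t\mathbb E_tG_t+\frac{R\ell}\nu I .
$$

*Proof.* Put $X_t=\pm(G_t-\mathbb E_tG_t)/R$. Then $X_t\preceq I$ and $\mathbb E_tX_t^2\preceq\mathbb E_tG_t/R$. By Lemmas 2.1 and 3.2 of Tropp (2011),

$$
\mathbb E\operatorname{tr}\exp\Big(\nu\sum_tX_t-(e^\nu-\nu-1)\sum_t\mathbb E_tX_t^2\Big)\le D .
$$

Apply Markov's inequality for each sign, and use $e^\nu-\nu-1\le\nu^2$. ∎
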